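# A Separation Criterion for Cyclic Partial Ancestral Graphs, and Their Completion for Vector Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what can be read from the partial ancestral graph (PAG) returned by Richardson's Cyclic Causal Discovery (CCD) algorithm. The input is a correct d-separation oracle for a directed graph that may have cycles but has no latent variables. The PAG is known to determine the equivalence class, but it comes with no separation criterion, and its orientations are incomplete.

I give one further orientation rule, applied once and without the oracle, after which every d-separation relation can be read from the PAG by moralization. The extended PAG also yields, in polynomial time, a linear feedback model with the right independencies, provided that a variable may be a vector of strongly connected coordinates.

I then show that for this class of vector models the PAG can be completed in polynomial time. The one rule supplies every invariant arrowhead. If the input graph is scalar, models of dimension at most two show that no other arrowhead is valid. A closure operation supplies every invariant tail, and indeed every invariant ancestral relation. If the variables are known to be scalar, these orientations remain correct but need not be complete.

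## §1 Linear Feedback Models with Vector Variables

### §1.1 Linear Models and d-separation

A linear structural equation model with independent errors has a directed graph, possibly cyclic, with an edge a → b when a occurs in the equation for b. A path *d-connects* its ends given **Z** if each of its colliders has a descendant in **Z** and none of its non-colliders is in **Z**. Sets joined by no such path are *d-separated*. I use two known results.

**Theorem** (Spirtes 1995; Koster 1996). The partial correlation of a and b given **Z** vanishes for all parameter values if and only if a and b are d-separated given **Z**.

**Theorem** (Lauritzen *et al.* 1990; for cyclic graphs, Spirtes 1995). Disjoint sets **X** and **Y** are d-separated given **Z** if and only if **Z** separates them in the moral graph of the ancestors of **X** ∪ **Y** ∪ **Z**. The moral graph is obtained by joining vertices that have a common child and dropping directions.

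### §1.2 Vector Graphs

A variable may itself be a small feedback system, such as the price and quantity in one market.

**Definition: Vector Graph**

A *vector graph* over a finite set **V** of variables is a directed graph whose vertices, called *coordinates*, are partitioned into non-empty blocks, one for each variable. Each block must induce a strongly connected subgraph. The size of a block is the *dimension* of its variable. The graph is *scalar* if every dimension is 1.

Sets of variables are d-separated when the corresponding unions of blocks are. Two vector graphs over **V** are *equivalent* if they have the same d-separation relations among variables. Their dimensions may differ.

**Definition: Equation, Parent**

Each coordinate b of a variable B contributes an *equation of* B. This equation *mentions* B and every variable that has a coordinate with an edge into b. A variable A ≠ B is a *parent* of B if some equation of B mentions A.

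The ancestors An(**W**) and descendants De(**W**) are defined from this parent relation, and include **W**. A *component* is a class of mutual ancestors. A set **S** is *ancestral* if An(**S**) = **S**.

A vector graph can be specified by listing, for each variable, one or more equations and what they mention. Give the variable one coordinate per equation, join these in a directed cycle if there are several, and give each coordinate a parent in every other block that its equation mentions.

### §1.3 Moral Graphs and p-adjacency

For an ancestral set **S**, let Moral(**S**) be the undirected graph on **S** that joins two variables when an equation of a member of **S** mentions both. Blocks are strongly connected, so the ancestors of a union of blocks form a union of blocks. Contracting the blocks does not affect separation by unions of blocks. Hence:

> **(M)** **X** and **Y** are d-separated given **Z** if and only if **Z** separates them in Moral(An(**X** ∪ **Y** ∪ **Z**)).

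**Definition: p-adjacent, Com(A,C)**

A and C are *p-adjacent* if they are joined in Moral(An({A,C})). By (M), this holds exactly when no set d-separates them.

If they are not p-adjacent, Com(A,C) is the set of descendants of those variables that have an equation mentioning both A and C. It is disjoint from An({A,C}). In a scalar graph it consists of the descendants of their common children.

## §2 The Output of Cyclic Discovery

### §2.1 The Problem

Richardson (1996) proved that the PAG returned by CCD determines the d-separation equivalence class of a scalar graph. He remarked that the answer to any d-separation query can be inferred from the PAG in polynomial time, but gave no procedure or proof. His completeness argument compares two given graphs by means of the Cyclic Equivalence Theorem (Richardson 1997). He also noted that CCD can miss orientations shared by the whole class.

Claassen and Mooij (2023) compute a different PAG from a known graph, and set aside the problem of finding the most informative one. Semnani and Robeva (2023) search for a scalar member of the class. Hyttinen *et al.* (2013) obtain complete inferences with a satisfiability solver. Mooij and Claassen (2020) prove completeness for σ-separation, which omits the extra independencies of linear feedback.

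I ask two questions. Does the output of CCD have a separation criterion of its own? And is there a class of linear feedback models for which it can be completed in polynomial time? One construction answers both.

### §2.2 The CCD Algorithm

Each end of an edge in a PAG carries a mark. On an edge between A and B, a *tail* at A asserts that A is an ancestor of B. An *arrowhead* at A asserts that it is not. A *circle* asserts nothing. A triple ⟨A,B,C⟩ is *unshielded* if B is adjacent to both A and C, and these are not adjacent.

CCD starts from the complete graph with circles everywhere.

**¶A** For each pair A, C, search the subsets of the current neighbours of A, and those of C, smallest first, for a d-separating set. If one is found, delete the edge and record the set as Sepset(A,C).

**¶B** For each unshielded ⟨A,B,C⟩, orient A → B ← C and call the triple a *collider* if B ∉ Sepset(A,C). Otherwise *underline* it.

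**¶C** Let X and Y be adjacent, let A be adjacent to neither, and suppose X ∉ Sepset(A,Y). Orient Y → X if Sepset(A,X) ⊈ Sepset(A,Y) and A and X are d-connected given Sepset(A,Y).

**¶D** Let Local(A) consist of the neighbours of A and the variables X with A → Y ← X for some Y. For each collider ⟨A,B,C⟩, search the subsets **T** of Local(A), and those of Local(C), smallest first, for one such that **T** ∪ Sepset(A,C) ∪ {B} d-separates A and C. If one is found, record this union as SupSepset(A,B,C) and call the collider *dotted*.

**¶E** Let ⟨A,B,C⟩ be dotted, let ⟨A,D,C⟩ be a collider, and let B and D be adjacent. Orient B → D if D ∉ SupSepset(A,B,C). Otherwise put a tail at D.

**¶F** Let ⟨A,B,C⟩ be dotted, with **Z** = SupSepset(A,B,C). Let D ∉ {A,C} be adjacent to B but not to both A and C. Orient B → D if D ∉ **Z** and D is d-connected to each of A and C given **Z**.

I have made two changes so that these steps apply to vector graphs. Neither alters the output for a scalar graph.

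First, Richardson skips **T** = ∅ in ¶D. For scalar graphs that choice never succeeds (his Lemma 11).

Second, in ¶F he asks whether A and C are d-connected given **Z** ∪ {D}. For scalar graphs this is the same question, by the first theorem of §1.1 and the identity

$$\rho_{AC\cdot \mathbf{Z}D}\ \propto\ \rho_{AC\cdot \mathbf{Z}}-\rho_{AD\cdot \mathbf{Z}}\,\rho_{CD\cdot \mathbf{Z}} .$$

From now on G is a vector graph, possibly scalar, and Ψ is any output of CCD for the oracle of G.

## §3 Completing the PAG

### §3.1 One Further Rule

**Definition: Possibly Directed Path**

A path B₀, …, Bᵣ in a PAG is *possibly directed* if, for each i < r, the edge between Bᵢ and Bᵢ₊₁ has no arrowhead at Bᵢ. I allow r = 0.

**Definition: Bridge**

Let A and C be distinct and non-adjacent. A *bridge* from A to C is a path A, B₁, …, Bⱼ, C in Ψ, with j ≥ 1, such that:

(i) the first edge has an arrowhead at B₁, and the last has one at Bⱼ;

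(ii) the edges of the path between the Bᵢ have no arrowheads;

(iii) among the Bᵢ, only B₁ is adjacent to A, and only Bⱼ is adjacent to C.

Call B₁ the *foot* of the bridge.

**¶G** For each non-adjacent pair A, C, call Y a *barrier* if ⟨A,Y,C⟩ is underlined. Let N(A,C) be the set of variables reached from the foot of a bridge from A to C by a possibly directed path in Ψ that contains no barrier. Orient Y → B whenever Y is a barrier adjacent to some B ∈ N(A,C).

All the sets N(A,C) are computed in Ψ, so the rule is not iterated. Write Ψ⁺ for the result.

**Definition: Poss(W), M(S)**

Write A ≼ B if there is a possibly directed path from A to B in Ψ⁺. Let Poss(**W**) be the set of A such that A ≼ B for some B ∈ **W**.

Let M(**S**) be the undirected graph on **S** that contains the edges of Ψ within **S**, together with an edge between A and C for each *undotted* collider ⟨A,B,C⟩ within **S**.

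### §3.2 Soundness and Completeness

**Theorem 1 (Soundness and Separation)**

Every arrowhead and tail of Ψ⁺ is correct in every vector graph equivalent to G. Disjoint sets **X** and **Y** are d-separated given **Z** in G if and only if **Z** separates them in M(Poss(**X** ∪ **Y** ∪ **Z**)).

Let G\* be the vector graph in which each variable B has the following equations:

- one that mentions only B;
- one that mentions A and B, for each edge of Ψ⁺ between A and B with no arrowhead at A;
- one that mentions A, B and C, for each undotted collider ⟨A,B,C⟩.

**Theorem 2 (Arrowhead Completeness for Vector Graphs)**

(a) G\* is equivalent to G, and its ancestor relation is ≼.

(b) A is an ancestor of B in some vector graph equivalent to G if and only if A ≼ B. In that case there is such a graph in which each dimension exceeds the corresponding dimension in G by at most one.

Thus for scalar G, any arrowhead that ¶G does not supply is refuted by an equivalent model whose variables have at most two coordinates.

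**Definition: Cell, Admissible Set**

A *cell* is a class of the relation "A ≼ B and B ≼ A". For a cell **L**, let Pa(**L**) be the set of variables outside **L** that have an edge with an arrowhead in **L**. Let H(**L**) be the subgraph of M(Poss(**L**)) induced on **L** ∪ Pa(**L**).

A set **S** is *admissible* if, for every cell **L** that meets **S**:

(i) Pa(**L**) ⊆ **S**;

(ii) every chordless path of H(**L**) whose ends lie in **S** lies wholly in **S**.

The set **V** is admissible, and so is any intersection of admissible sets. Hence each **W** has a least admissible superset, Hull(**W**).

**Theorem 3 (Tail Completeness for Vector Graphs)**

A set is ancestral in some vector graph equivalent to G if and only if it is admissible. Consequently, A is an ancestor of some member of **W** in every vector graph equivalent to G if and only if A ∈ Hull(**W**).

This gives the last step.

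**¶H** On each edge between A and B, put a tail at A if A ∈ Hull({B}).

If a circle remains at A after ¶H, then A is an ancestor of B in one equivalent vector graph and is not in another. The proofs are in §5.

### §3.3 Trace of the Algorithm

**Example 1.** Take the scalar graph X → A ⇄ B ← Y. CCD returns the dotted colliders ⟨X,A,Y⟩ and ⟨X,B,Y⟩, and an edge between A and B with no arrowhead. Step ¶G adds nothing.

Since Poss({X,Y}) = {X,Y}, the variables X and Y are d-separated given ∅. Conditioning on A makes all four variables possible ancestors. There is no undotted collider, so M does not join X to Y. Hence X and Y are d-connected given {A}, through B, and d-separated given {A,B}.

The only non-trivial cell is {A,B}. The chordless path X, B, Y puts B in Hull({A}), and symmetrically A ∈ Hull({B}). So the feedback is invariant.

**Example 2.** Take A → B ← C and B → D, and make Y a parent of all four variables. CCD orients only A → B ← C.

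In Ψ the variable B is a possible ancestor of Y. Moralizing in Ψ would therefore wrongly report that A and C are d-connected given {Y}. Step ¶G finds N(A,C) = {B,D} and orients Y → B and Y → D. Both arrowheads are needed, since the path B, D, Y would otherwise be possibly directed.

### §3.4 Complexity

Let Ψ have n variables, e edges and t undotted colliders.

For a fixed pair A, C, the feet of bridges with j = 1 are the middle variables of colliders. The other feet are found by one search along edges without arrowheads. This search starts at the possible last variables Bⱼ and continues through variables adjacent to neither A nor C. A second search gives N(A,C). Thus ¶G takes time O(n²(n+e)).

Each d-separation query then takes time O(n+e+t). The graph G\* has at most n+2e+t coordinates.

To compute Hull(**W**), start with **S** = **W** and repeat the following for cells **L** that meet **S**. Add Pa(**L**) to **S**. If a connected part **Q** of **L** ∖ **S** has two neighbours in **S** that belong to H(**L**) but are not joined there, add a shortest path between them through **Q**.

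Such a path is chordless, so every addition is forced. When no addition is possible, **S** is admissible. There are at most n additions, so ¶H takes polynomial time. Neither ¶G nor ¶H consults the oracle or the recorded separating sets.

### §3.5 Relation to Other Representations

Complete orientation rules for acyclic graphs are due to Meek (1995) and, with latent variables, Zhang (2008). Step ¶G extends Meek's third rule. Bridges are close to Richardson's mutually exclusive conductors and to the u-structures of Claassen and Mooij (2023).

G\* is an analogue of Frydenberg's (1990) largest chain graph, and Corollary 2 below is an analogue of the description of that graph by Volf and Studený (1999). Those results do not cover the present case. Chain graph moralization joins all the parents of a component, whereas Example 1 requires that X and Y remain unjoined.

Condition (ii) for admissibility is the collapsibility condition of Asmussen and Edwards (1983). Least collapsible sets were studied by Madigan and Mosurski (1990). For causal discovery on groups of variables in general, see Wahl *et al.* (2024).

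## §4 d-separation Equivalence

By Theorem 2, the arrowheads of Ψ⁺ depend only on the oracle. The same holds for its edges, colliders and dotted colliders (Lemma 2 below). By Theorem 1, these features determine the oracle. This gives a canonical form.

**Corollary 1.** Two vector graphs are equivalent if and only if their extended PAGs have the same edges, arrowheads, colliders and dotted colliders. The two runs of CCD may test sets in different orders.

In particular, Richardson's d-separation completeness theorem follows without the Cyclic Equivalence Theorem. The arrowheads can also be described directly in G.

**Definition: Junction, Shadow**

Let A and C be distinct and not p-adjacent. A *junction* of A and C is a component **K**, disjoint from An({A,C}), that contains a child of A and a child of C. Its *shadow* is De(**K**) ∪ Com(A,C).

Every shadow is closed under descendants and is disjoint from An({A,C}). If an equation of B mentions both A and C, then the component of B is a junction with shadow Com(A,C). So Com(A,C) is either empty or a shadow. Moreover, every shadow is a union of sets De(**K**) over junctions **K** of A and C.

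**Corollary 2.** An edge between Y and B has an arrowhead at B in Ψ⁺ if and only if some shadow of G contains B but not Y.

Completeness does not extend to the class of scalar graphs alone. Consider A → B ← C with B → D. Here D ≼ B. To realize this, give B a second coordinate, in a two-cycle with the first, and make D its parent.

No equivalent scalar graph makes D an ancestor of B. It would have to contain B ⇄ D, and A would then be p-adjacent to D. Thus the extra scalar orientation depends on knowing that B has only one equation.

## §5 Proofs

### §5.1 Proof of Theorem 1

Lemmas 1 and 2 adapt Richardson's soundness argument to vector graphs. Lemmas 3 and 4 develop arguments from Cases 4 and 5 of his completeness proof.

By (M), a directed path that avoids **Z** makes its ends d-connected given **Z**. I use this without further comment.

**Lemma 1**

(a) If A and B are p-adjacent and B is not an ancestor of A, then A has a child in the component of B. In particular, one of any two p-adjacent variables is an ancestor of the other.

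(b) Suppose that **Z** ⊇ **R** d-separates A and C, and that no proper subset of **Z** containing **R** does so. Then **Z** ⊆ An({A,C} ∪ **R**).

**Proof.** (a) An equation of some P ∈ An({A,B}) mentions both A and B. Since P ∈ De(B), we have P ∉ An(A). So P ∈ An(B). Thus P is in the component of B, and A is a parent of P.

(b) Put **S** = An({A,C} ∪ **R**). A path from A to C in Moral(**S**) that avoids **Z** ∩ **S** avoids **Z**. It also lies in Moral(An({A,C} ∪ **Z**)), so there is no such path. Hence **Z** ∩ **S** d-separates A and C, and **Z** ∩ **S** = **Z**. ∴

#### Sections ¶A–¶F

**Lemma 2**

(a) The edges of Ψ are the p-adjacencies of G, and Sepset(A,C) ⊆ An({A,C}).

(b) An unshielded ⟨A,B,C⟩ is a collider if and only if B ∉ An({A,C}).

(c) A collider ⟨A,B,C⟩ is dotted if and only if B ∉ Com(A,C). In that case SupSepset(A,B,C) ⊆ An(B).

(d) Every arrowhead and tail of Ψ is correct in G.

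(e) Moral(**S**) = M(**S**) for every ancestral set **S**.

**Proof.** (a) An edge between p-adjacent variables is never deleted. Let A and C be non-p-adjacent, named so that C ∈ De(A) implies C ∈ An(A).

Any member of An({A,C}) with an equation mentioning A is then an ancestor of A. So the neighbours of A in Moral(An({A,C})) are p-adjacent to A. By (M) they d-separate A and C, and hence the search succeeds. Every proper subset of the recorded set was tested earlier, so Lemma 1(b) applies.

(b) If B ∈ An({A,C}), then A, B, C is a path in Moral(An({A,C})), and every d-separating set contains B. Otherwise B ∉ Sepset(A,C), by (a).

(c) If B ∈ Com(A,C), then by (M) no set containing B d-separates A and C.

Suppose B ∉ Com(A,C). By Lemma 1(a), both A and C lie in **S** = An(B). They are not joined in Moral(**S**). So they are d-separated by the neighbours of A in that graph together with Sepset(A,C) ∪ {B}.

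Such a neighbour X is either p-adjacent to A, or is mentioned with A in an equation of some P ∉ An({A,X}). In the second case ⟨A,P,X⟩ is a collider. In both cases X ∈ Local(A), so the search succeeds. Lemma 1(b), with **R** = Sepset(A,C) ∪ {B}, gives the stated inclusion.

(d) By Lemma 1(a), a tail opposite a correct arrowhead is correct. The arrowheads from ¶B are correct by (b).

In ¶C, put **Z** = Sepset(A,Y) and suppose X ∈ An(Y). The path from A to X supplied by (M), followed by the edge between X and Y, connects A and Y in Moral(An({A,Y} ∪ **Z**)) outside **Z**. This is impossible.

In ¶E and ¶F, put **Z** = SupSepset(A,B,C). An arrowhead is placed at D only if D ∉ **Z** and D is d-connected to each of A and C given **Z**. If D ∈ An(B), both connecting paths lie in Moral(An(B)), and together they connect A and C outside **Z**. This is impossible, since An({A,C} ∪ **Z**) = An(B). The tail placed at D in ¶E is correct because **Z** ⊆ An(B).

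(e) Both graphs contain the p-adjacencies within **S**. A non-p-adjacent pair A, C is joined in Moral(**S**) exactly when an equation of some B ∈ **S** mentions both. Such a B gives an undotted collider, by (b) and (c). Conversely, the middle variable of an undotted collider is a descendant of such a B. ∴

**Lemma 3.** Let C be p-adjacent to B₀, where B₀ is not an ancestor of C. Let B ∈ De(B₀) be p-adjacent to Y ∉ De(B₀). If Y ≠ C and Y is not p-adjacent to C, then the edge between Y and B has an arrowhead at B in Ψ.

**Proof.** The set De(B₀) is disjoint from An({C,Y}). If B is p-adjacent to C, then ⟨C,B,Y⟩ is a collider by Lemma 2(b).

Suppose not. By Lemma 1(a) there is a directed path from C to B whose vertices after C all lie in De(B₀). These vertices avoid Sepset(C,Y), by Lemma 2(a). So B ∉ Sepset(C,Y), and C and B are d-connected given Sepset(C,Y).

On the other hand, Sepset(C,B) must contain a vertex of this path. Hence Sepset(C,B) ⊈ Sepset(C,Y), and ¶C places the arrowhead. ∴

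**Lemma 4.** Let **U** be the shadow of a junction of A and C. Let B ∈ **U** be p-adjacent to Y ∉ **U**. Then the edge between them has an arrowhead at B in Ψ, unless Y is a barrier for A and C.

**Proof.** Choose a junction **K** of A and C with B ∈ De(**K**) ⊆ **U**.

Suppose first that Y is not p-adjacent to both A and C. Then one of these, say C, is distinct from Y and not p-adjacent to Y. This includes the case Y = A. Apply Lemma 3, taking B₀ to be a child of C in **K**.

Suppose next that Y is p-adjacent to both and is not a barrier. Then ⟨A,Y,C⟩ is a collider, and it is dotted because Y ∉ Com(A,C). The set **Z** = SupSepset(A,Y,C) lies in An(Y), so it is disjoint from De(**K**). In particular B ∉ **Z**.

The directed paths from A and from C through **K** to B avoid **Z**. So B is d-connected to each of A and C given **Z**. If B is p-adjacent to both A and C, then ⟨A,B,C⟩ is a collider and ¶E places the arrowhead. Otherwise ¶F does. ∴

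#### Section ¶G

**Lemma 5.** Every junction of A and C contains the foot of a bridge from A to C. Conversely, every such foot lies in a junction of A and C.

**Proof.** A junction **K** is connected in Ψ and contains neighbours of both A and C. Take a shortest path from A to C with interior in **K**. It satisfies condition (iii) for a bridge. It satisfies (ii) by Lemma 2(d), and (i) by Lemma 4.

Conversely, let A, B₁, …, Bⱼ, C be a bridge. Then B₁ ∉ An(A). Suppose Bᵢ ∈ De(B₁) and Bᵢ₊₁ ∉ De(B₁). Lemma 3, applied with A and B₁ in place of C and B₀, gives an arrowhead at Bᵢ on the edge between Bᵢ and Bᵢ₊₁. This contradicts (ii).

Thus Bⱼ ∈ De(B₁), and by symmetry B₁ ∈ De(Bⱼ). Their common component is disjoint from An({A,C}). By Lemma 1(a) it contains a child of A and a child of C. ∴

**Lemma 6.** The orientations made by ¶G are correct in G. In Ψ⁺, every edge with exactly one end in a shadow has an arrowhead at that end.

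**Proof.** I show that N(A,C) is the union of the shadows of the junctions of A and C.

A foot lies in a shadow, by Lemma 5. A possibly directed path without barriers cannot leave that shadow, by Lemma 4.

Conversely, each member of a shadow is a descendant of a junction, and hence of a foot. A directed path from that foot is possibly directed in Ψ. It contains no barrier, because barriers lie in An({A,C}).

It follows that no member of N(A,C) is an ancestor of a barrier, so ¶G is correct. The rule also supplies every arrowhead left open by Lemma 4. ∴

#### The Separation Criterion

**Lemma 7.** Let **S** be ancestral. Let π be a path in an undirected graph on variables, with both ends in **S** and some vertex outside **S**. Suppose each edge of π with an end outside **S** is a p-adjacency. Then π has a subpath A, B₁, …, Bⱼ, C, with j ≥ 1, such that:

- the Bᵢ lie in one component **K**;
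- **K** is disjoint from **S** and from An({A,C});
- A and C both have children in **K**.

**Proof.** Among the components that meet π outside **S**, choose one, **K**, that is an ancestor of none of the others. It is disjoint from **S**. Take a maximal subpath of π in **K**, and let A and C be the vertices on either side of it.

If A ∈ **S**, then A ∉ De(**K**) because **S** is ancestral. If A ∉ **S**, the same follows from the choice of **K**. The argument for C is identical. Lemma 1(a) gives the children. ∴

**Lemma 8.** Put **W** = **X** ∪ **Y** ∪ **Z**. Let **S** ⊇ **W** be ancestral, and suppose that every shadow which meets **S** also meets **W**. Then **X** and **Y** are d-separated given **Z** if and only if **Z** separates them in Moral(**S**).

**Proof.** Put **S**₀ = An(**W**). Since Moral(**S**₀) is a subgraph of Moral(**S**), one direction follows from (M).

For the other, let π be a shortest path from **X** to **Y** in Moral(**S**) that avoids **Z**. Suppose an edge of π joins a non-p-adjacent pair A, C. Then the shadow Com(A,C) meets **S**, and so meets **W**. That edge therefore belongs to Moral(**S**₀). Every p-adjacency within **S**₀ also belongs to Moral(**S**₀). So it is enough to show that the vertices of π lie in **S**₀.

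If they do not, apply Lemma 7 to **S**₀, obtaining A, C and **K**. Since π is shortest, A and C are not joined in Moral(**S**). Thus they are not p-adjacent, and Com(A,C) is disjoint from **S**.

Now **K** is a junction of A and C, and De(**K**) is disjoint from **W**. Its shadow therefore misses **W** but contains a vertex of π, which lies in **S**. This contradicts the hypothesis. ∴

**Proof of Theorem 1.** Equivalent vector graphs have the same oracle, so Ψ is an output for each of them. Lemmas 2(d) and 6 therefore give soundness for each of them.

Put **S** = Poss(**W**), where **W** = **X** ∪ **Y** ∪ **Z**. By soundness, directed paths of G are possibly directed, so **S** is ancestral. By Lemma 6, no possibly directed path leaves a shadow, so every shadow that meets **S** meets **W**. Now apply Lemmas 8 and 2(e). ∴

### §5.2 Proof of Theorem 2

(a) In G\*, A is a parent of B exactly when they are adjacent with no arrowhead at A. The equations for colliders add no further parents, because both outer variables of a collider are ancestors of the middle one in G. So the ancestor relation of G\* is ≼.

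By Lemma 1(a), each edge lacks an arrowhead at one or both ends. Hence the moral graph of Poss(**W**) in G\* is M(Poss(**W**)). By (M) and Theorem 1, G\* is equivalent to G.

(b) By soundness, an ancestor relation in any equivalent graph implies ≼.

Conversely, let A = B₀, …, Bᵣ = B be a possibly directed path in Ψ⁺. Form G′ from G by adding one coordinate to each Bᵢ with i ≥ 1. Put it in a two-cycle with an old coordinate of Bᵢ, and give it a parent in the block of Bᵢ₋₁. Then A is an ancestor of B in G′.

Fix **W**, and let **S** be its set of ancestors in G′. This set is ancestral in G and is contained in Poss(**W**). So every shadow of G that meets **S** meets **W**. The new equations join only variables that are p-adjacent in G, so **S** has the same moral graph in G and G′. By Lemma 8, the two graphs are equivalent. ∴

**Proof of Corollary 2.** One direction is Lemma 6. For the other, keep only those arrowheads whose edges enter a shadow of G, and keep the same list of undotted colliders.

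The separation criterion and Theorem 2(a) used only two facts about the arrowheads: that they are correct in G, and that they include those entering shadows. So the graph built like G\* from this smaller set of arrowheads is also equivalent to G.

If no shadow contains B but not Y, then B is a parent of Y in that graph. By soundness, Ψ⁺ has no arrowhead at B on this edge. ∴

### §5.3 Proof of Theorem 3

Call a set *saturated* if it contains B whenever it contains A and A ≼ B. I use the following facts.

1. An edge between A and B has an arrowhead at A exactly when A ≼ B fails. This is soundness applied to G\*. Hence a cell is connected in Ψ, and the edges within it have no arrowheads.

2. An edge of H(**L**) with an end in **L** is an edge of Ψ. Otherwise it would come from a collider ⟨A,B,C⟩ with A ∈ **L** and B ≼ A, contrary to Fact 1.

3. Every shadow of a graph equivalent to G is saturated, by Lemma 6.

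4. In every graph equivalent to G, Com(A,C) is the least saturated set containing the middle variables of the undotted colliders ⟨A,B,C⟩. This follows from Fact 3 and Lemma 2(c).

#### Ancestral Sets Are Admissible

Let **S** be ancestral in a graph G′ equivalent to G, and let **L** be a cell that meets **S**. In this part, ancestry refers to G′.

*Condition (i).* Let P ∈ Pa(**L**). Every edge between P and **L** has an arrowhead in **L**. Let Δ be the set of descendants of the neighbours of P in **L**.

Suppose **L** ⊈ Δ. Since **L** is connected, some B ∈ **L** ∩ Δ is adjacent to some Y ∈ **L** ∖ Δ. This Y is not adjacent to P. Lemma 3, with P in place of C, gives an arrowhead within **L**, contrary to Fact 1.

So **L** ⊆ Δ ⊆ De(P). Since **L** meets **S**, it follows that P ∈ **S**.

*Condition (ii).* If this fails, some chordless path of H(**L**) has its ends in **S** and a non-empty interior in **L** ∖ **S**. By Fact 2 we may apply Lemma 7, obtaining A, C and **K**.

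The variables A and C are not joined in H(**L**). So **K** is a junction of A and C, and Com(A,C) is disjoint from **L**. The shadow of **K** is saturated and meets **L**, so it contains **L**. Hence **L** ⊆ De(**K**).

Since **L** meets **S**, this gives **K** ⊆ **S**, contrary to Lemma 7.

#### Admissible Sets Are Ancestral

Let **S** be admissible. Whenever A and B lie in one cell, with B ∈ **S** and A ∉ **S**, delete from G\* the equation of B that mentions just A and B. Call the result G′. By condition (i), **S** is ancestral in G′.

Each edge of Ψ still corresponds to an equation of one of its ends. So each ancestral set **T** of G′ has moral graph M(**T**). Ancestry in G′ implies ≼, so by Fact 1 the p-adjacencies of G′ are the edges of Ψ. Also, each Poss(**W**) is ancestral in G′.

By Lemma 8 applied to G′, together with Theorem 1, equivalence will follow once every shadow of G′ is shown to be saturated.

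Define the *core* of a cell **L** to be **L** ∩ **S** if this is non-empty, and **L** otherwise. If **L** meets **S**, call the connected components of **L** ∖ **S** in Ψ its *branches*.

**Claim 1.** Each core is a component of G′. Its descendants in G′ form the least saturated set containing its cell. The remaining components of G′ are the branches.

*Proof.* Suppose **L** meets **S**. A shortest path within **L** between two members of the core is chordless in H(**L**), by Fact 2. By (ii) it lies in the core, so the core is connected. The same argument applies to a shortest path within **L** ∪ {P} from P ∈ Pa(**L**) to the core. So P has a child in the core.

Edges within the core or within a branch retain both directions. Every branch has a parent in the core, since **L** is connected. If **L** misses **S**, it remains a single component and contains a child of each member of Pa(**L**).

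In either case all of **L** descends from its core, and from each member of Pa(**L**). Following a possibly directed path from cell to cell proves the claim.

**Claim 2.** Com(A,C) is the same set in G′ as in G.

*Proof.* In G′, this set consists of the descendants of the middle variables of the undotted colliders ⟨A,B,C⟩. By Claim 1 and Fact 4, it is enough to show that if a cell **L** contains such a B, then so does its core.

Suppose B lies in a branch **Q**. Then A, C ∈ Pa(**L**) ⊆ **S**. Choose B′ in the core with a neighbour in **Q**.

If A and B′ were not joined in H(**L**), a shortest path between them through **Q** would be chordless, contrary to (ii). So A is adjacent to B′, by Fact 2, and likewise C is adjacent to B′. In G we have B′ ∈ **L** ⊆ Com(A,C), by Fact 4. By Lemma 2(b) and (c), ⟨A,B′,C⟩ is an undotted collider. This proves the claim.

Now let **K** be a junction of A and C in G′. If **K** is a core, its shadow is saturated by the two claims.

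Otherwise **K** is a branch of a cell **L**. Then A and C lie in the core of **L** or in Pa(**L**), and hence in **S**. Both have neighbours in **K**, so by (ii) they are joined in H(**L**). As they are not p-adjacent, an undotted collider between them lies in Poss(**L**). Thus **L** ⊆ Com(A,C), and the shadow of **K** is Com(A,C), which is saturated.

Hence G′ is equivalent to G, and the first assertion of the theorem is proved.

Finally, in every equivalent graph An(**W**) is admissible, and so contains Hull(**W**). In some equivalent graph Hull(**W**) is ancestral, and there An(**W**) = Hull(**W**). This proves the second assertion. ∴
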